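\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Oc}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Why Do Correctors Have Diminishing Returns?\\
A Closed-Walk Proof of Submodularity under Heterogeneous Pins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Itkin's linear model of a multi-agent swarm, correctors of unequal positive strengths pin a set $R$ of
nodes of a graph, and every node has an anchor of strength $\kappa>0$. The error is measured by the
\emph{coherence} $H(R)=\tr M(R)^{-1}$, where $M(R)$ is the resulting grounded Laplacian. His main theorem says
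that $H(\varnothing)-H(R)$ is monotone and submodular. We prove it in one paragraph, using only the geometric
series. The coherence is a sum of positive terms, one for each closed walk, and a pin multiplies each term by
a factor of at most one that does not depend on the other pins. This adapts to finite strengths a closed-walk
argument known for infinitely strong pins. It needs no derivative, rank-one update or theorem on M-matrices,
and it also applies to directed graphs with nonnegative weights and to the mean-square error.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network of unreliable agents can be pulled toward the truth by placing correctors at some of its nodes.
Itkin \cite{Itkin} studies how to do this on a budget when stronger correctors cost more. His placement
guarantee rests on one structural fact \cite[Theorem~1]{Itkin}: whatever the strengths, the gain from a
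corrector can only shrink as others are added. We ask: \emph{how little is needed to prove this?}

The proof in \cite{Itkin} has two stages, as do the related proofs in
\cite{MackinPatterson,ShanYiZhang,ChenWei,Signed}. The first establishes, or quotes, that $M(R)^{-1}$ has
nonnegative entries. The second turns this into a comparison of marginal gains, by differentiating the inverse
or by combining rank-one updates. The second stage can be dropped. A standard proof of the first expands the
inverse in a geometric series, and if one expands around the diagonal of $M(R)$, every term of that series
already has diminishing returns.

\noindent The note has three parts.
\begin{itemize}
  \item \textbf{The proof} (Theorem~\ref{thm:submod}): Itkin's theorem in full, for every finite undirected
        graph, every $\kappa>0$ and all positive strengths. Nothing after it is needed for this purpose.
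  \item \textbf{Its reach} (Proposition~\ref{prop:dir}): the same lines cover directed graphs with nonnegative
        weights, a case left open in \cite{Itkin} but essentially contained in earlier work of Mai and Abed
        \cite{MaiAbed}. They also cover the mean-square error under isotropic faults.
  \item \textbf{The budgeting results} (Theorems~\ref{thm:knapsack} and~\ref{thm:curv}): for completeness we
        derive the $(1-1/e)$ guarantee for greedy placement with seed enumeration, and both cases of Itkin's
        curvature criterion on the complete graph.
\end{itemize}

\section{Related work}\label{sec:related}
Three lines of work bear on the proof. The first contains the arguments we simplify, and the other two supply
our method.

\emph{Pins of finite strength.} Mackin and Patterson \cite{MackinPatterson} prove submodularity with
node-dependent strengths in a model without the anchor. They differentiate along a segment between two
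placements, and find the sign of the derivative from the Sherman--Morrison formula and inverse positivity.
Shan, Yi and Zhang \cite{ShanYiZhang} also differentiate the inverse. Chen and Wei \cite{ChenWei} treat equal
strengths by expanding two rank-one updates. Itkin \cite{Itkin} computes
$\partial^2H/\partial w_i\partial w_j=2(M^{-1})_{ij}(M^{-2})_{ij}$, quotes inverse positivity and integrates.
The recent preprint \cite{Signed} gets inverse positivity from a geometric series and then passes to
derivatives. Mai and Abed \cite{MaiAbed} use M-matrix theory to show that every entry of the inverse is
supermodular on a strongly connected directed graph; they also use walks, to prove convexity of a relaxation.

\emph{Pins of infinite strength.} An infinitely strong pin deletes a row and a column. Clark, Bushnell and
Poovendran \cite{Clark} handle this case through commute times. The closest work to ours is that of Friedland
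and Gaubert \cite[Section~3]{FriedlandGaubert}, who prove supermodularity of inverse traces of principal
submatrices of an M-matrix by counting the closed walks that survive the deletion. Versions of that argument
appear in \cite[Theorem~8]{Kelner} and \cite[Theorem~3.1]{Colbrook}. The idea of arguing one walk at a time
belongs to these papers. Finite pins can be reduced to deletions by attaching auxiliary nodes and taking a
Schur complement. Our observation is that no reduction is needed, because a finite pin discounts a walk by a
fixed factor.

\emph{Walk expansions.} The expansion \eqref{eq:walk} below is classical. It underlies the random-walk
representation of Brydges, Fr\"ohlich and Spencer \cite{BFS} and the walk-sums of Malioutov, Johnson and
Willsky \cite{MJW}. Yi, Castiglia and Patterson \cite{Yi} use absorbing random walks to prove submodularity of
a different objective, the average opinion, including for leaders of finite strength.

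\section{Model}\label{sec:model}

\emph{Swarm and correctors.} We keep the notation of \cite{Itkin}. The graph $G=(V,E)$ is undirected, with $N$
nodes, adjacency matrix $A$, degrees $d_v=\sum_uA_{vu}$ and Laplacian $L=\diag(d_v)-A$. It need not be
connected. Fix an anchor strength $\kappa>0$, a candidate set $\Oc\subseteq V$ and pin strengths $w_i>0$. For a
placement $R\subseteq\Oc$, put
\begin{equation}\label{eq:M}
  M(R)=L+\kappa I+\sum_{i\in R}w_i\,e_ie_i^\top=\diag\big(\delta_v(R)\big)-A,
  \qquad
  \delta_v(R)=\begin{cases}d_v+\kappa+w_v,&v\in R,\\ d_v+\kappa,&v\notin R,\end{cases}
\end{equation}
where $e_i$ is the $i$th coordinate vector. The coherence, the error reduction and the marginal gain are
\[
  H(R)=\tr M(R)^{-1},\qquad \rho(R)=H(\varnothing)-H(R),\qquad \Delta_i(R)=H(R)-H(R\cup\{i\}).
\]
In particular $\rho(\varnothing)=0$.

\emph{Walks.} A \emph{walk} of length $k\ge0$ is a list $\gamma=(v_0,\dots,v_k)$ of nodes in which consecutive
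entries are adjacent. It is \emph{closed} if $v_k=v_0$.

\section{Submodular structure}\label{sec:submod}

\begin{theorem}[submodularity under heterogeneous pins; Theorem~1 of \cite{Itkin}]\label{thm:submod}
For $\kappa>0$ and arbitrary strengths $w_i>0$, the reduction $\rho$ is non-decreasing and submodular. That is,
\[
  \Delta_i(R)\ \ge\ \Delta_i(S)\ \ge\ 0\qquad\text{whenever }R\subseteq S\subseteq\Oc\text{ and }
  i\in\Oc\setminus S .
\]
\end{theorem}
\begin{proof}
For any placement $R$, write $M(R)=\Lambda-A$ with $\Lambda=\diag(\delta_v(R))$. The nonnegative matrix
$\Lambda^{-1}A$ has row sums $d_v/\delta_v(R)<1$, so the geometric series
$\sum_{k\ge0}(\Lambda^{-1}A)^k\Lambda^{-1}$ converges to $M(R)^{-1}$. Taking the trace gives a sum over all
closed walks $\gamma=(v_0,\dots,v_k)$:
\begin{equation}\label{eq:walk}
  H(R)=\sum_\gamma h_\gamma(R),\qquad h_\gamma(R)=\prod_{t=0}^{k}\frac1{\delta_{v_t}(R)} .
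\end{equation}
If node $i$ occurs $n$ times in the list $\gamma$, then adding a pin at $i$ multiplies $h_\gamma$ by
\[
  q_{\gamma,i}=\Big(\frac{d_i+\kappa}{d_i+\kappa+w_i}\Big)^{n}\in(0,1],
\]
whichever other nodes are pinned. Hence $h_\gamma(R)\ge h_\gamma(S)>0$ for $R\subseteq S$, and for $i\notin S$,
\[
  \Delta_i(R)=\sum_\gamma(1-q_{\gamma,i})\,h_\gamma(R)\ \ge\ \sum_\gamma(1-q_{\gamma,i})\,h_\gamma(S)
  =\Delta_i(S)\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{remark}[placement is a covering problem]
The proof shows that
\[
  \rho(R)=\sum_\gamma h_\gamma(\varnothing)\Big(1-\prod_{i\in R}q_{\gamma,i}\Big).
\]
Suppose the walk $\gamma$ carries error $h_\gamma(\varnothing)$ and each corrector $i$ catches it independently
with probability $1-q_{\gamma,i}$. Then $\rho(R)$ is the expected error caught. Returns diminish because
catching a walk twice earns nothing extra. The strengths only set the probabilities, so it does not matter
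whether they are equal.
\end{remark}

\begin{remark}[if inverse positivity is taken as known]
A reader who grants that each $M(R)^{-1}$ is entrywise nonnegative can also finish without walks. For
$i\notin R$, the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives
\[
  M(R)^{-1}-M(R\cup\{i\})^{-1}=w_i\,M(R)^{-1}\,e_ie_i^\top\,M(R\cup\{i\})^{-1}.
\]
The right side is nonnegative, so the entries of the inverse are non-increasing in the placement. Therefore the
right side is itself entrywise non-increasing in $R$, and its trace is $\Delta_i(R)$.
\end{remark}

Symmetry of $A$ played no part in the proof, and the trace served only to select some walks.

\begin{proposition}[directed swarms and other objectives]\label{prop:dir}
Let $A$ be any entrywise nonnegative $N\times N$ matrix, with row sums $d_v$, and define $M(R)$ by
\eqref{eq:M} with $\kappa>0$ and $w_i>0$. Let $F(R)$ be a fixed polynomial, with nonnegative coefficients, in
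the entries of $M(R)^{-1}$. Then $F(\varnothing)-F(R)$ is non-decreasing and submodular.
\end{proposition}
\begin{proof}
The geometric series converges as before, and gives
\begin{equation}\label{eq:entry}
  \big(M(R)^{-1}\big)_{uv}=\sum_{k\ge0}\ \sum_{\substack{v_0,\dots,v_k\in V\\ v_0=u,\ v_k=v}}\
  \prod_{t=1}^kA_{v_{t-1}v_t}\prod_{t=0}^k\frac1{\delta_{v_t}(R)} .
\end{equation}
Multiplying out, $F(R)$ is a convergent sum of nonnegative terms. A pin at $i$ multiplies each term by a factor
in $(0,1]$ that does not depend on the other pins. The last display in the proof of Theorem~\ref{thm:submod}
therefore applies.
\end{proof}

Taking $F=H$ gives the directed case. If the fault vector $\xi$ has mean zero and covariance $\sigma^2I$, the
mean-square equilibrium error is
$\mathbb E\|M(R)^{-1}\xi\|^2=\sigma^2\sum_{u,v}\big((M(R)^{-1})_{uv}\big)^2$, which is also of the required
form. This is the quantity for which \cite{Itkin} uses the coherence as a substitute.

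\section{Budgeted placement}\label{sec:knapsack}

Give candidate $i$ a cost $c_i>0$, and call $R$ \emph{feasible} if $c(R):=\sum_{i\in R}c_i$ is at most a given
budget $B>0$. \emph{Cost-benefit greedy} makes one run from each feasible seed of at most three candidates. A
run repeatedly adds, among the candidates that still fit the budget, one with the largest ratio
$\Delta_i(R)/c_i$, and stops when none fits. The output $R_g$ is the best set obtained.

\begin{theorem}[greedy guarantee; Theorem~2 of \cite{Itkin}]\label{thm:knapsack}
If $R^\star$ maximizes $\rho$ over the feasible sets, then $\rho(R_g)\ge(1-1/e)\,\rho(R^\star)$. The same holds
with $H$ replaced by any objective $F$ of Proposition~\ref{prop:dir}.
\end{theorem}
\begin{proof}
The reduction is non-decreasing, submodular and zero on $\varnothing$. These are the only properties of $\rho$
used in Sviridenko's analysis \cite{Sviridenko}, which Appendix~\ref{app:knapsack} writes out for real costs.
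\end{proof}

\section{Spreading the budget on the complete graph}\label{sec:curv}

Now let the budget be divisible. An \emph{allocation} spends $c_i\ge0$ at node $i$, with $\sum_ic_i=B$, and buys
a pin of strength $w(c_i)$ there.

\begin{theorem}[curvature criterion; cases (i) and (ii) of Theorem~3 of \cite{Itkin}]\label{thm:curv}
Let $G=K_N$ and $\kappa>0$, and let $w$ be strictly increasing on $[0,B]$ with $w(0)=0$.
\begin{itemize}
\item[\textup{(i)}] If $w$ is concave, the uniform allocation is the only minimizer of the coherence. Moreover,
the coherence of an equal split over $m$ nodes strictly decreases as $m$ runs from $1$ to $N$.
\item[\textup{(ii)}] If $w$ is twice differentiable and $(N+\kappa+w)\,w''\ge3(w')^2$ on $[0,B]$, the minimizers
are exactly the allocations that spend everything at one node.
\end{itemize}
\end{theorem}
\begin{proof}[Proof idea]
On $K_N$ the walk sum is a scalar geometric series. It is an increasing function of two symmetric sums, which
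are both convex in case~(i) and both concave in case~(ii). Appendix~\ref{app:curv} gives the full proof.
\end{proof}

\section{Conclusion}\label{sec:conc}
Submodularity under heterogeneous pins can be read directly from the series for the inverse. Each closed walk
contributes a product in which the pins act separately, and such a product has diminishing returns. One
comparison of terms gives monotonicity and submodularity together.

\section{Limitations}\label{sec:lim}
The contribution is a shorter proof of a known theorem, adapted from the argument for infinite pins. It needs
nonnegative edge weights and pins that change only the diagonal. The factor $1-1/e$ concerns the reduction
$\rho$; it is not an approximation ratio for $H$ or for the least sufficient budget. Theorem~\ref{thm:curv} says
nothing about laws that satisfy neither hypothesis. We do not address the majority cascade or the experiments
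of \cite{Itkin}.

\appendix

\section{Proof of Theorem~\ref{thm:knapsack} (greedy guarantee)}\label{app:knapsack}
The argument is Sviridenko's \cite{Sviridenko}, which builds on that of Khuller, Moss and Naor \cite{KMN}.

\emph{The seed.} If $|R^\star|\le3$, then $R^\star$ is a seed and we are done. Otherwise choose three elements
of $R^\star$ in turn, each with the largest marginal gain given the earlier ones, and call this set $Y$. By
submodularity,
\begin{equation}\label{eq:third}
  \Delta_j(S)\le\rho(Y)/3\qquad\text{for }S\supseteq Y\text{ and }j\in R^\star\setminus S .
\end{equation}
Put $B'=B-c(Y)>0$, and let $S_0=Y,S_1,\dots$ be the run from $Y$. We may assume that no $S_t$ contains
$R^\star$, since otherwise the run is optimal.

\emph{The run.} Let $j_t$ maximize $\Delta_j(S_t)/c_j$ over $j\in R^\star\setminus S_t$, with maximum $r_t$.
Feasibility of $S_t$, monotonicity and submodularity give
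\[
  0\ \le\ \rho(R^\star)-\rho(S_t)\ \le\sum_{j\in R^\star\setminus S_t}\Delta_j(S_t)\ \le\ r_tB' .
\]
So after adding to $S_t$ a candidate of cost $x$ and ratio at least $r_t$, the gap to $\rho(R^\star)$ is at most
$1-x/B'\le e^{-x/B'}$ times its previous value.

Let $T$ be the first time at which $j_T$ does not fit. It exists because nothing fits when the run stops. For
$t<T$ the greedy choice has ratio at least $r_t$. These choices and $j_T$ together cost more than $B'$, so
\[
  \rho(R^\star)-\rho(S_T\cup\{j_T\})\ \le\ \big(\rho(R^\star)-\rho(Y)\big)/e .
\]
With \eqref{eq:third} and $e<3$, this yields
\[
  \rho(R_g)\ \ge\ \rho(S_T)\ \ge\ (1-1/e)\,\rho(R^\star)+(1/e-1/3)\,\rho(Y)\ \ge\ (1-1/e)\,\rho(R^\star).
\]

\section{Proof of Theorem~\ref{thm:curv} (curvature criterion)}\label{app:curv}
The closed form and the use of Jensen's inequality below also appear in \cite[Appendix~C]{Itkin}, where the
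closed form comes from a rank-one update.

\emph{Closed form.} Put $\theta=N+\kappa$ and $g=1/(\theta+w)$, and let $S_1=\sum_ig(c_i)$ and
$S_2=\sum_ig(c_i)^2$. Then $S_1\le N/\theta<1$. Loops do not change $L$, so in \eqref{eq:entry} we may take $A$
to be the all-ones matrix, with $d_v=N$. The closed walks of length $0$ then contribute $S_1$, and those of
length $k\ge1$ contribute $S_2S_1^{k-1}$. Hence
\[
  H=S_1+\frac{S_2}{1-S_1},
\]
which is strictly increasing in each of $S_1$ and $S_2$.

\emph{Case (i).} Each $f\in\{g,g^2\}$ is a decreasing, strictly convex function of the concave, strictly
increasing function $w$, so $f$ is strictly convex. By Jensen's inequality the uniform allocation is the only
minimizer of $S_1$ and of $S_2$, hence of $H$. For an equal split over $m$ nodes,
\[
  \sum_if(c_i)=Nf(0)+B\,\frac{f(x)-f(0)}{x},\qquad x=B/m .
\]
This chord slope strictly increases with $x$, so $S_1$, $S_2$ and $H$ strictly decrease with $m$.

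\emph{Case (ii).} The hypothesis gives
\[
  (g^2)''=\frac{6(w')^2-2(\theta+w)w''}{(\theta+w)^4}\le0 .
\]
Thus $g^2$ is concave. It is also positive and strictly decreasing, so its square root $g$ is strictly concave.
On the simplex of allocations, $S_1$ is therefore strictly concave and $S_2$ is concave, and each takes the same
value at all vertices. At any other point $S_1$ is larger and $S_2$ is no smaller, so $H$ is larger.

\end{document}
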